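# A LOGARITHMIC FRICTION BOUND FOR DISCRETIZED THREE-DIMENSIONAL COULOMB CONTACT PROBLEMS AT NONDEGENERATE SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretized three-dimensional contact problem with Coulomb friction is known to have a unique solution, Lipschitzian in the shape of the body, if the friction coefficient $\mathcal F$ is small. The available bounds on $\mathcal F$ decay like a power of the mesh size $h$. We show that $\mathcal F\le c/|\log h|$ suffices for uniqueness and strong regularity near nondegenerate shapes, with a Lipschitz constant independent of $h$. Nondegeneracy concerns only the frictionless continuous problem: zeros of its slip in the contact zone must be simple interior zeros at which the pressure is positive. If there are no such zeros, the bound on $\mathcal F$ is independent of $h$. Near nondegenerate shapes we also obtain, for small $\mathcal F$ and all small $h$, a Lipschitz estimate up to an error $O(e^{-c/\mathcal F})$. We assume smooth data, trilinear elements on a mapped uniform mesh of a block clamped at the top, and friction that vanishes near the edges of the contact face.

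**Key words.** shape optimization, contact problems, Coulomb friction, strong regularity, mesh dependence

**AMS subject classifications.** 49Q10, 74M10, 74S05

## 1. Introduction and preliminaries.

The implicit programming approach to contact shape optimization requires the state to be a single-valued Lipschitz function of the design. For a discretized three-dimensional elastic body with Coulomb friction, this was established by Beremlijski, Haslinger, Kočvara, Kučera, and Outrata [3, Theorems 3.8 and 3.13]. They proved that the state problem is uniquely solvable and strongly regular if the friction coefficient $\mathcal F$ is small. Their bound is essentially the reciprocal of the condition number of the stiffness matrix, hence of order $h^2$ on a mesh of size $h$. The same shape problem has since been treated by semismooth methods in [4].

The best general uniqueness bound that we know of has order $h^{1/2}$. It goes back to Haslinger [6]; see also [10]. Hild [8] obtained a bound of order $\varepsilon^2/|\log h|$ for a regularized problem, which degenerates with the regularization parameter $\varepsilon$. For a fixed discrete structure, the critical coefficient for uniqueness under all loads is characterized in [1]. The closest work to ours is that of Renard [16] on the continuous problem. He showed that a solution is unique if its slip direction is a multiplier of the trace space whose norm is small compared with $1/\mathcal F$. This is a hypothesis on the unknown frictional solution, and it is also assumed in the error analysis of [9].

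In shape optimization the loads are fixed and smooth, and the shapes form a smooth finite-dimensional family. We use this to prove a discrete form of Renard's hypothesis, uniformly in $h$, from a nondegeneracy condition on the *frictionless continuous* solution (Definition 2.1). Near nondegenerate shapes, and for small $h$ and $\mathcal F$, we obtain the following.

- If $\mathcal F\le c/|\log h|$, the state problem is uniquely solvable and strongly regular. The Lipschitz constant of the control-to-state mapping is independent of $h$.
- If the frictionless solution slides wherever contact and friction are present, no relation between $\mathcal F$ and $h$ is needed.
- Without either condition, the Lipschitz estimate still holds for any two solutions, up to an error $Ce^{-c/\mathcal F}$.

Unlike the bounds in [3, 6], these results are not asserted for arbitrary data. Besides nondegeneracy, they require a structured mesh and assumptions (A1)–(A3) below. In particular, friction must vanish near the edges of the contact face, as is customary in the existence theory originating in [14].

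The paper is organized as follows. Section 2 describes the state problem and the nondegeneracy condition. Section 3 contains estimates valid for every shape. In section 4 we analyze the direction of the discrete slip and prove the main result, Theorem 4.6. In section 5 we show that nondegeneracy holds after almost every perturbation from a three-parameter family of smooth loads, provided the frictionless free boundary has zero area. We then return to the optimization problem.

We write $x=(x',x_3)$ for points and $v=(v_t,v_3)$ for vectors in $\mathbb R^3$. The $L^2$ and supremum norms over a set $Q$ are $\|\cdot\|_Q$ and $\|\cdot\|_{\infty,Q}$. We put $e^{-c/0}=0$. The generalized equation (GE) of [3, (3.18)] has the form

$$0\in F(\alpha)\boldsymbol y-l(\alpha)+Q(\boldsymbol y).\tag{1.1}$$

Its single-valued part is affine in $\boldsymbol y$. It is therefore *strongly regular* at a solution $(\alpha,\bar{\boldsymbol y})$, in the sense of Robinson [17], if there is a neighborhood $\mathcal V$ of $\bar{\boldsymbol y}$ such that

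$$\boldsymbol z\mapsto\{\boldsymbol y\in\mathcal V\mid \boldsymbol z\in F(\alpha)\boldsymbol y-l(\alpha)+Q(\boldsymbol y)\}$$

is single-valued and Lipschitz near $0$.

## 2. Setting of the problem.

Let $\Omega=(0,1)^3$ be the reference cube and $D=(0,1)^2\times\{0\}$ its open bottom face. The design variable $\alpha$ ranges over a compact convex set $\mathcal U\subset\mathbb R^q$. It determines a smooth function $\vartheta_\alpha(x')$, linear in $\alpha$, for example a Bézier surface. Given $l_1,l_2,l_3>0$, we assume $0\le\vartheta_\alpha<l_3$ on $[0,1]^2$ for $\alpha\in\mathcal U$. The body is $Y_\alpha(\Omega)$, where

$$Y_\alpha(x)=\big(l_1x_1,\ l_2x_2,\ l_3x_3+(1-x_3)\vartheta_\alpha(x')\big).$$

We make the following assumptions.

- **(A1)** The top face is clamped, and tractions act on the lateral faces. The bottom face is unilaterally supported by the rigid half-space $\mathbb R^2\times\mathbb R_-$, with the contact conditions of [3, (2.6), (2.7)].
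- **(A2)** The elasticity coefficients are $C^\infty$ and satisfy the usual symmetry and ellipticity conditions. The body force and the traction on each lateral face are restrictions of $C^1$ functions on $\mathbb R^3$.
- **(A3)** The friction coefficient at $Y_\alpha(x)$, $x\in D$, is $\mathcal F\chi(x)$. Here $\chi$ is Lipschitz, $0\le\chi\le1$, and $D_\chi:=\operatorname{supp}\chi$ is a compact subset of $D$.

Let $V$ be the space of fields in $H^1(\Omega)^3$ that vanish on the top face, with norm $\|v\|_V=\|\nabla v\|_\Omega$. Divide $\Omega$ into cubic cells of side $h=1/n$. Let $W_h$ be the space of continuous, piecewise trilinear functions that vanish on the top face, and put $V_h=W_h^3$. We denote nodal interpolation by $I_h$ and the set of nodes in $\bar D$ by $\mathcal N_h$. For functions on $\mathcal N_h$ we set

$$\langle p,v\rangle=h^2\sum_{x\in\mathcal N_h}p(x)\cdot v(x),\qquad \|\mu\|_*=\sup\{\langle\mu,\varphi\rangle\mid\varphi\in W_h,\ \|\nabla\varphi\|_\Omega\le1\}.$$

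As in [3, section 5.2], the mesh is transformed in the vertical direction, so that the discrete body is $(I_hY_\alpha)(\Omega)$. Pulled back to $\Omega$, the elastic form becomes $\int_\Omega A\nabla u:\nabla v$ with a symmetric tensor field $A$. The load becomes $\int_\Omega f\cdot v+\ell(v)$, where $\ell$ is an integral over the lateral faces.

Put $\psi=(1-x_3)(I_h\vartheta_\alpha)e_3\in V_h$. Our unknown $u$ is the displacement plus $\psi$. On $D$, the component $u_3$ is then the gap and $u_t$ is the slip. Define

$$G=-A\nabla\psi+\Big(\int_0^{x_3}f(x',s)\,ds\Big)\otimes e_3,\qquad \sigma=A\nabla u+G.$$

The discrete state problem is to find $u\in V_h$ and nodal functions $\lambda,\xi$ such that

$$\int_\Omega\sigma:\nabla v=\ell(v)+\langle p,v\rangle\quad\forall v\in V_h,\qquad p=(-\mathcal F\chi\lambda\xi,\ \lambda),\tag{2.1}$$

$$\lambda\ge0,\quad u_3\ge0,\quad\lambda u_3=0,\quad|\xi|\le1,\quad\xi\cdot u_t=|u_t|\quad\text{on }\mathcal N_h.\tag{2.2}$$

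Elimination of the noncontact nodes gives the GE (1.1), with multiplier vector $h^2\lambda$ and friction coefficient $\mathcal F\chi(x)$ at the node $x$. For any $G$, $\ell$, and $\mathcal F\ge0$, a solution exists whenever the elastic form is symmetric and coercive. This is [3, Proposition 3.7], whose fixed point proof is unaffected by $\chi$. We denote the set of solutions $(u,\lambda)$ for the shape $\alpha$ by $S_h(\alpha)$.

We call $d=(A,G,\ell)$ the *data* and put

$$\operatorname{dist}(d,d')=\|A-A'\|_{\infty,\Omega}+\|G-G'\|_{\infty,\Omega}+\|\ell-\ell'\|_{V'}.$$

On cell boundaries, $A$ and $G$ are assigned one-sided values. Let $d_{\alpha,h}$ be the data constructed above, and let $d_{\alpha,0}$ be those obtained when $I_h$ is omitted. The fields $A,G$ in $d_{\alpha,0}$ are Lipschitz on $\bar\Omega$, uniformly in $\alpha$. Since $I_hY_\alpha-Y_\alpha=O(h)$ in $W^{1,\infty}$, assumption (A2) gives

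$$\operatorname{dist}(d_{\alpha,h},d_{\alpha,0})\le Ch,\qquad\operatorname{dist}(d_{\alpha,h},d_{\alpha',h})\le C|\alpha-\alpha'|.\tag{2.3}$$

The frictionless continuous problem uses the data $d_{\alpha,0}$. Its solution is the unique $u^0\in K=\{v\in V\mid v_3\ge0\text{ on }D\}$ with

$$\int_\Omega(A\nabla u^0+G):\nabla(v-u^0)\ge\ell(v-u^0)\quad\forall v\in K.\tag{2.4}$$

By the classical difference quotient argument, $u^0$ is of class $H^2$ near every point of $\Omega\cup D$ (see, e.g., [11]). In particular, it is continuous there. Let $Z=\{x\in D\mid u^0_3(x)=0\}$, and let $Z^\circ$ and $\partial Z$ be its interior and boundary relative to $D$. On $Z^\circ$ the boundary conditions are linear: the gap and the tangential traction vanish. Linear elliptic regularity shows that $u^0$ is $C^1$ up to $Z^\circ$, and there

$$-(A\nabla u^0+G)e_3=\lambda^0e_3,\qquad\lambda^0\ge0.\tag{2.5}$$

**DEFINITION 2.1.** *A* rest point *of the shape $\alpha$ is a point $x\in Z\cap D_\chi$ with $u_t^0(x)=0$. The shape is* nondegenerate *if every rest point satisfies*

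$$x\in Z^\circ,\qquad\lambda^0(x)>0,\qquad\det\nabla_{x'}u_t^0(x)\ne0.$$

*It is* sliding *if it has no rest points.*

The rest points of a nondegenerate shape are isolated and form a compact set, so there are finitely many.

## 3. Basic properties of the discrete solutions.

Fix any $\bar\alpha\in\mathcal U$, with data $\bar d=(\bar A,\bar G,\bar\ell)=d_{\bar\alpha,0}$ and frictionless solution $u^0$. To treat changes of shape and canonical perturbations together, we allow more general data. By (2.3) we can fix $C_*$ such that every $d_{\alpha,h}$ satisfies

$$|A(x)-A(y)|+|G(x)-G(y)|\le C_*(|x-y|+h)\quad\forall x,y\in\bar\Omega,\tag{3.1}$$

even with $C_*-2$ in place of $C_*$.

A *$\kappa$-solution* is a solution of (2.1), (2.2) with $h\le\kappa$, $0\le\mathcal F\le\kappa$, and data $d$ such that

- $A$ is symmetric, (3.1) holds, and $\operatorname{dist}(d,\bar d)\le\kappa$;
- $\ell(v)=0$ whenever $v$ vanishes on the lateral faces.

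Below, $u$ is any $\kappa$-solution. The number $\kappa>0$ will be decreased finitely many times. The constants do not depend on $h$, $\mathcal F$, $d$, or the solution, and they remain valid when $\kappa$ is decreased.

By Korn's inequality, the form defined by $\bar A$ is coercive on $V$ with some constant $2\gamma$. We take $\kappa\le\gamma$, so that $A$ is coercive with constant $\gamma$. Concentrating test functions at $y\in D$ shows that $\bar A(y)$, and hence the frozen tensor $A(y)$, is coercive with constant at least $\gamma$ on fields with bounded support in the closed upper half-space.

For a trilinear $v$ on a cell $T$, the quantities $\|v\|_T^2$ and $\|\nabla v\|_T^2$ are comparable to $h^3\sum|v(x)|^2$ and $h\sum|v(x)-v(\tilde x)|^2$, respectively. The sums run over the vertices and the edges of $T$. Hence, for Lipschitz $z$,

$$\|\nabla I_h|v|\|_T\le C\|\nabla v\|_T,\qquad\|\nabla I_h(zv)\|_T\le C\big(\|z\|_{\infty,T}\|\nabla v\|_T+\|\nabla z\|_{\infty,T}\|v\|_T\big).\tag{3.2}$$

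If $z$ is trilinear as well, then

$$\|\nabla z\|_{\infty,T}\|v\|_T\le C\big\||\nabla z|\,|v|\big\|_T.\tag{3.3}$$

This follows by scaling and finite-dimensional compactness, since a product of nonzero polynomials is nonzero.

**PROPOSITION 3.1.** *One has $\|u\|_V+\|\lambda\|_*\le C$. Moreover, $\|u-u^0\|_V\to0$ as $\kappa\to0$, uniformly over all $\kappa$-solutions.*

*Proof.* Take $v=u$ in (2.1) and use $\langle p,u\rangle\le0$. This bounds $u$, and the choice $v=\varphi e_3$ then bounds $\lambda$. By (3.2),

$$|\langle p_t,v_t\rangle|\le\mathcal F\langle\lambda,I_h|v|\rangle\le C\kappa\|v\|_V\quad\forall v\in V_h.$$

Thus $u$ solves the Galerkin approximation of (2.4) on $K\cap V_h$, with data $\bar d$ and an additional load of norm at most $C\kappa$. It is therefore within $C\kappa$ of the unperturbed Galerkin solution. The latter converges to $u^0$ as $h\to0$, because smooth fields are dense in $K$; see [7]. ∎

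For $y\in\bar\Omega$ put $Q_r(y)=\{x\in\Omega\mid|x-y|_\infty<r\}$. We call this set a *proper cube* if its closure lies in $\Omega\cup D$. Let $W_h(Q)$ and $V_h(Q)$ consist of the finite element functions that vanish in $\Omega\setminus Q$. Set

$$X(y,r)=\|\nabla u\|_{Q_r(y)}+r^{3/2}.$$

If $Q=Q_r(y)$ is proper, then (2.1) with $v=\varphi e_3$ gives

$$\langle\lambda,\varphi\rangle\le CX(y,r)\|\nabla\varphi\|_Q\quad\forall\varphi\in W_h(Q).\tag{3.4}$$

The next lemma is a local energy estimate of the type introduced in [15], adapted to nodal contact conditions.

**LEMMA 3.2.** *Let $Q=Q_r(y)$ be proper, with $r\ge8h$. Let $w$ be a continuous, cellwise trilinear field on $\bar Q$. Suppose that $H\in L^2(Q)^{3\times3}$ and a nodal field $\pi$ satisfy*

$$\int_Q(A\nabla w+H):\nabla v=\langle\pi,v\rangle\quad\forall v\in V_h(Q).$$

*Suppose also that $\pi_3w_3\le0$ on $\mathcal N_h\cap\bar Q$ and that $\langle|\pi_t|,\varphi\rangle\le\Lambda\|\nabla\varphi\|_Q$ for all nonnegative $\varphi\in W_h(Q)$. Then*

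$$\|\nabla w\|^2_{Q_{r/2}(y)}+h^2\sum_{\mathcal N_h\cap\bar Q_{r/2}(y)}|\pi_3w_3|\le C\big(r^{-2}\|w\|_Q^2+\|H\|_Q^2+\Lambda^2\big).$$

*Proof.* Choose $\eta\in W_h(Q)$ with $0\le\eta\le1$, $|\nabla\eta|\le C/r$, and $\eta=1$ on all cells meeting $\bar Q_{r/2}(y)$. Put $z=I_h(\eta w)$ and $v=I_h(\eta z)$. On a cell $T$ in the support of $\eta$, let $\eta_T=\max_T\eta$. Since $|\eta-\eta_T|\le Ch/r$ on $T$,

$$\nabla z=\eta_T\nabla w+R_1,\qquad\nabla v=\eta_T\nabla z+R_2,$$

where $\|R_1\|_T\le Cr^{-1}\|w\|_T$ and $\|R_2\|_T\le C\eta_Tr^{-1}\|w\|_T$. Using $\eta_T\|\nabla w\|_T\le\|\nabla z\|_T+\|R_1\|_T$, we obtain

$$\int_TA\nabla w:\nabla v\ge\int_TA\nabla z:\nabla z-Cr^{-1}\|w\|_T\big(\|\nabla z\|_T+r^{-1}\|w\|_T\big).$$

Furthermore, $\|v\|_V\le C(\|z\|_V+r^{-1}\|w\|_Q)$, and by (3.2),

$$\langle\pi,v\rangle\le-h^2\sum\eta^2|\pi_3w_3|+C\Lambda\|v\|_V.$$

Sum over the cells, use coercivity for $z\in V_h$, and apply Young's inequality. Since $z=w$ on $Q_{r/2}(y)$, the assertion follows. ∎

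We now apply this lemma to tangential differences of $u$. For the continuous Coulomb problem, such shifts were used in [14].

**PROPOSITION 3.3.** *If $\kappa$ is small and $Q_r(y)$ is proper, then*

$$X(y,s)\le C(s/r)^{3/5}X(y,r),\qquad0<s\le r.\tag{3.5}$$

*Proof.* We omit $y$ and write $E(s)=\|\nabla u\|_{Q_s}$. Let $r\ge16h$, and let $e\in h\mathbb Z^2\times\{0\}$ satisfy $0<|e|_\infty\le r/4$. The field $w=u(\cdot+e)-u$ satisfies the equation of Lemma 3.2 on $Q_{r/2}$ with

$$\pi=p(\cdot+e)-p,\qquad H=(A(\cdot+e)-A)\nabla u(\cdot+e)+G(\cdot+e)-G.$$

Complementarity gives $\pi_3w_3\le0$. By (3.4) we may take $\Lambda=C\mathcal FX(r)$. Since $|e|\ge h$, condition (3.1) yields $\|H\|_{Q_{r/2}}\le C|e|X(r)$. Also $\|w\|_{Q_{r/2}}\le|e|X(r)$. Hence

$$\|\nabla u(\cdot+e)-\nabla u\|_{Q_{r/4}}\le C(|e|/r+\mathcal F)X(r).\tag{3.6}$$

Let $h\le s\le t\le r/4$. The set $Q_t$ contains at least $C^{-1}(t/s)^2$ disjoint translates of $Q_s$ by vectors in $h\mathbb Z^2\times\{0\}$. On one of them the $L^2$ norm of $\nabla u$ is at most $C(s/t)E(t)$. By (3.6),

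$$E(s)\le C(s/t)E(t)+C(t/r+\mathcal F)X(r).$$

Let $\tau\le1/4$ and $\tau^3r\ge h$. Apply this inequality with $(s,t)=(\tau^2r,\tau r)$ and then with $(s,t)=(\tau^3r,\tau^2r)$. The result is

$$X(\tau^3r)\le C(\tau^2+\mathcal F)X(r).$$

Fix $\tau$, and then $\kappa$, so that the factor on the right is at most $\tau^{9/5}$. Iteration proves (3.5) down to the first radius $r_*=\tau^{3i}r$, $i\ge0$, that is smaller than $h/\tau^3$. At that radius the inverse inequality for polynomials gives

$$\|\nabla u\|_{\infty,Q_{r_*/2}}\le Cr_*^{-3/2}E(r_*).$$

Thus $X(s)\le C(s/r_*)^{3/2}X(r_*)$ for $s\le r_*$, which completes the proof. ∎

**COROLLARY 3.4.** *Let $Q_{2r}(y)$ be proper, $Q=Q_r(y)$, and $X=X(y,2r)$. Then*

$$|u(x)-u(\tilde x)|\le Cr^{-1/2}X\,(|x-\tilde x|/r)^{1/10}\quad\forall x,\tilde x\in\bar Q,\tag{3.7}$$

$$\int_Q|\nabla u|^2\varphi^2\le\frac{CX^2}{r}\int_Q\big(|\nabla\varphi|^2+r^{-2}\varphi^2\big)\quad\forall\varphi\in H^1(Q).\tag{3.8}$$

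*As $\kappa\to0$, the $\kappa$-solutions converge to $u^0$ uniformly on compact subsets of $\Omega\cup D$.*

*Proof.* By (3.5), $\int_{Q_s(x)}|\nabla u|^2\le C(s/r)^{6/5}X^2$ for $x\in\bar Q$ and $s\le r$. Morrey's Dirichlet growth theorem [5] gives (3.7). Uniform convergence then follows from Proposition 3.1 and the Arzelà–Ascoli theorem.

Inequality (3.8) is a simple case of the trace inequality of D. R. Adams (see [13]). To prove it, divide $Q$ dyadically into $8^k$ congruent boxes, and let $\varphi_k$ equal the mean of $\varphi$ on each box. On a box with parent $B$, Poincaré's inequality gives $|\varphi_k-\varphi_{k-1}|^2\le C2^kr^{-1}\|\nabla\varphi\|_B^2$. Therefore

$$\int_Q|\nabla u|^2|\varphi_k-\varphi_{k-1}|^2\le C2^{-k/5}r^{-1}X^2\|\nabla\varphi\|_Q^2.$$

Sum the square roots over $k$ and use $\varphi_0^2\le Cr^{-3}\|\varphi\|_Q^2$. ∎

## 4. The slip direction and strong regularity.

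Away from the rest points, uniform convergence controls the direction of the slip. Near a rest point we need to control the gradient of $u$ on small scales. We use the compactness method of elliptic regularity theory [5], stopped at a microscopic scale as in [2]. Each change of scale will cost $O(\mathcal F)$, and there are $O(|\log h|)$ scales.

Let $\mathcal P$ be the space of affine maps $P:\mathbb R^3\to\mathbb R^3$ with $P_3=0$ on the plane $x_3=0$. For a center $y\in D$ and $P\in\mathcal P$, put

$$p^P=-(A(y)\nabla P+G(y))e_3,$$

$$\Phi(r,P)=r^{-5/2}\|u-P\|_{Q_r(y)}+r^{-3/2}\|\nabla(u-P)\|_{Q_r(y)}+|p^P_t|.$$

**LEMMA 4.1.** *For every $m\ge1$ there are $\theta\in(0,1/16]$, $\varepsilon\in(0,1)$, and $C_1$ with the following property. Let $y\in D$, let $Q_r(y)$ be proper, and let $P\in\mathcal P$ satisfy*

$$|\nabla P|\le m,\qquad p_3^P\ge1/m.\tag{4.1}$$

*Suppose that, for some $N>0$,*

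$$\Phi(r,P)\le N\le\varepsilon,\qquad\mathcal F+r\le\varepsilon N,\qquad h\le\varepsilon r.$$

*Then there is $P'\in\mathcal P$ with $|\nabla P'-\nabla P|\le C_1N$ and $\Phi(\theta r,P')\le N/2$.*

*Proof.* We first derive an energy estimate. Let $\tilde P\in\mathcal P$ satisfy $|\nabla\tilde P|\le m+1$ and $p_3^{\tilde P}\ge0$, and let $8h\le s\le r$. All cubes are centered at $y$. For $v\in V_h(Q_s)$ the trapezoidal rule is exact on $D$, so

$$\int_\Omega(A(y)\nabla\tilde P+G(y)):\nabla v=\int_Dp^{\tilde P}\cdot v=\langle p^{\tilde P},v\rangle.$$

Subtracting this from (2.1) and using (3.1), we obtain

$$\int_{Q_s}\big(A\nabla(u-\tilde P)+H\big):\nabla v=\langle p-p^{\tilde P},v\rangle,\qquad|H|\le Cs.\tag{4.2}$$

At the contact nodes, $(\lambda-p_3^{\tilde P})(u_3-\tilde P_3)=-p_3^{\tilde P}u_3\le0$. For $\varphi\in W_h(Q_s)$ we have (3.4) and $\int_D\varphi\le Cs^{3/2}\|\nabla\varphi\|_{Q_s}$. Thus Lemma 3.2 applies with $\Lambda=C(\mathcal FX(y,s)+s^{3/2}|p_t^{\tilde P}|)$. It gives

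$$\begin{aligned}&s^{-3}\|\nabla(u-\tilde P)\|^2_{Q_{s/2}}+s^{-3}p_3^{\tilde P}\int_{D\cap\bar Q_{s/4}}u_3\\&\qquad\le C\big(s^{-5}\|u-\tilde P\|_{Q_s}^2+s^2+\mathcal F^2s^{-3}X(y,s)^2+|p_t^{\tilde P}|^2\big).\end{aligned}\tag{4.3}$$

The constants $C_1$ and $\theta$ will be specified below in terms of $m$, $\gamma$, and the bounds on the data. Suppose that no $\varepsilon$ works for them, and take a sequence of counterexamples with $\varepsilon\to0$. We suppress its index $k$ where possible. Along the sequence, $N$, $r/N$, $\mathcal F/N$, and $h/r$ tend to zero, and $X(y,r)\le Cr^{3/2}$.

Write $B_t=(-t,t)^2\times(0,t)$ and define

$$w^k(x)=\frac{(u-P)(y+rx)}{rN},\qquad x\in B_1.$$

Then $\|w^k\|_{H^1(B_1)}\le1$. Along a subsequence, $w^k\to w$ weakly in $H^1$, strongly in $L^2$, and strongly in $L^2$ of the bottom face. We may also assume $A(y)\to A_\infty$ and $p_t^P/N\to b$, where $|b|\le1$.

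Apply (4.3) with $\tilde P=P$ and $s=r$. By (4.1), the integral of the nonnegative function $w_3^k$ over the bottom of $B_{1/4}$ is at most $CN$. Hence $w_3=0$ there.

Let $\phi$ be a smooth field with compact support in $(-\frac14,\frac14)^2\times[0,\frac14)$ and with $\phi_3=0$ on $x_3=0$. Insert $v=I_h[\phi((\cdot-y)/r)]$ into (4.2), again with $\tilde P=P$ and $s=r$, and divide by $r^2N$. The normal contact term vanishes. The term containing $H$ is $O(r/N)$, and by (3.4) the term containing $p_t$ is $O(\mathcal F/N)$. Since $h/r\to0$, the rescaled interpolants converge to $\phi$ in $W^{1,\infty}$. In the limit,

$$\int_{B_{1/4}}A_\infty\nabla w:\nabla\phi=-\int_{\{x_3=0\}}b\cdot\phi_t.$$

So $w$ solves a coercive system with constant coefficients, with the boundary conditions $w_3=0$ and $(A_\infty\nabla w\,e_3)_t=b$. Tangential difference quotients of all orders, together with the equation for the normal derivatives, give $\|w\|_{C^2(\bar B_{1/8})}\le C_1$. Here $C_1$ depends only on $\gamma$ and the bound on $A$.

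Let $L$ be the first-order Taylor polynomial of $w$ at $0$. Then $L\in\mathcal P$ and $(A_\infty\nabla L\,e_3)_t=b$. Put $P'=P+rNL((\cdot-y)/r)$. We have $|\nabla P'-\nabla P|\le C_1N$ and $p_t^{P'}/N\to0$. For large $k$, estimate (4.3) applies with $\tilde P=P'$ and $s=2\theta r$. It yields

$$\limsup_{k\to\infty}\frac{\Phi(\theta r,P')}N\le C\theta^{-5/2}\|w-L\|_{B_{2\theta}}\le C_2\theta,$$

where $C_2$ is independent of $\theta$ and of the sequence. Choosing $\theta\le1/16$ with $C_2\theta<1/2$ gives a contradiction. ∎

From now on $\bar\alpha$ is nondegenerate, with rest points $z_1,\dots,z_J$, $J\ge0$. We put $M_j=\nabla u^0(z_j)$.

**PROPOSITION 4.2.** *For every $\delta\in(0,1)$ there are $R,c,\kappa>0$ such that the cubes $Q_{3R}(z_j)$ are proper and, with*

$$\rho=\max\{h,e^{-c/\mathcal F}\},\tag{4.4}$$

*every $\kappa$-solution satisfies*

$$\|\nabla u-M_j\|_{Q_r(y)}\le\delta r^{3/2}\quad\text{for }y\in D,\ |y-z_j|_\infty\le R,\ \rho\le r\le R.\tag{4.5}$$

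*Proof.* Choose $m$ with $|M_j|\le m-1$ and $\lambda^0(z_j)\ge2/m$ for all $j$. Take $\theta,\varepsilon,C_1$ from Lemma 4.1, and let $\nu>0$ be small.

Fix $j$, and let $P_0$ be the first-order Taylor polynomial of $u^0$ at $z_j$. It belongs to $\mathcal P$ because $z_j\in Z^\circ$. By the $C^1$ regularity of $u^0$, (2.5), and Proposition 3.1, we can choose first $R\le\varepsilon\nu$ and then $\kappa\le\nu$ so that

$$\Phi(R,P_0)\le\nu,\qquad p_3^{P_0}\ge\frac3{2m}$$

for all $j$ and all centers $y$ in (4.5).

Put $r_i=\theta^iR$ and $N_i=2^{-i}\nu+\mathcal F/\varepsilon$. Then $\mathcal F+r_i\le\varepsilon N_i$ and $N_{i+1}\ge N_i/2$. Let $I$ be the first index for which $r_I<h/\varepsilon$ or $I\mathcal F>\nu$. Since $(I+1)\mathcal F\le3\nu$,

$$\sum_{i=0}^IN_i\le5\nu/\varepsilon.$$

Take $\nu$ so small that $5\nu/\varepsilon\le\varepsilon$ and that (4.1) holds whenever $|\nabla P-M_j|\le5C_1\nu/\varepsilon$. Lemma 4.1 then applies successively for $i=0,\dots,I-1$. It produces $P_i\in\mathcal P$ with

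$$\Phi(r_i,P_i)\le N_i,\qquad|\nabla P_i-M_j|\le5C_1\nu/\varepsilon,\qquad0\le i\le I.$$

Consequently, $\|\nabla u-M_j\|_{Q_{r_i}(y)}\le C\nu r_i^{3/2}$, with $C$ independent of $\nu$.

Set $c=\nu|\log\theta|$. The definition of $I$ gives $r_I\le\rho/\varepsilon$. Hence for every $r\in[\rho,R]$ there is an $i\le I$ with $r\le r_i\le r/\min\{\theta,\varepsilon\}$. This proves (4.5) with $C\nu$ in place of $\delta$, where $C$ is still independent of $\nu$. It remains to take $\nu\le\delta/C$. ∎

The next result bounds the slip from below wherever friction can act.

**PROPOSITION 4.3.** *There are $R,c,\kappa,k>0$ such that $\rho\le R/8$, with $\rho$ from (4.4), and the following holds with $D_0=\{x\in D_\chi\mid u_3^0(x)\le k\}$. Every $\kappa$-solution has $u_3>0$ on $D_\chi\setminus D_0$. For every $\kappa$-solution there are points $y_1,\dots,y_J\in D$ such that the cubes $Q_R(y_j)$ are proper and*

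$$X(y_j,r)\le Cr^{3/2}\quad\text{for }\rho\le r\le R,\tag{4.6}$$

$$|u_t(x)|\ge k\,\omega(x)\quad\text{if }x\in D_0\text{ and }|x-y_j|_\infty\ge\rho\text{ for all }j.\tag{4.7}$$

*Here $\omega(x)=\rho+\min_j|x-y_j|_\infty$ for $x\in\bar\Omega$ if $J\ge1$, and $\omega\equiv1$ if $J=0$.*

*Proof.* By nondegeneracy there is $k_1>0$ with $|(M_je)_t|\ge k_1|e|_\infty$ for all horizontal vectors $e$ and all $j$. Apply Proposition 4.2 with a value of $\delta$ to be chosen.

Let $y$ be as in (4.5), let $\rho\le r\le R/2$, and put $w(x)=u(x)-M_jx$. By (4.5), $X(y,2r)\le Cr^{3/2}$. Let $x\in\bar Q_r(y)$ and $0<t<1$. By (3.7), $w(x)$ differs from the mean of $w$ over $Q_{tr}(x)\cap Q_r(y)$ by at most $Crt^{1/10}$. By Poincaré's inequality and (4.5), this mean differs from the mean over $Q_r(y)$ by at most $Cr\delta t^{-3/2}$. These constants do not depend on $\delta$ or $R$. Choose $t$, and then $\delta$, so that the oscillation of $w$ on $\bar Q_r(y)$ is at most $k_1r/2$. It follows that

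$$|u_t(x)-u_t(y)|\ge\tfrac12k_1|x-y|_\infty\quad\text{for }x\in D,\ \rho\le|x-y|_\infty\le R/2.\tag{4.8}$$

Decrease $\kappa$ so that $\rho\le R/8$. Let $D_j=\{x\in D\mid|x-z_j|_\infty\le R/4\}$ for $1\le j\le J$, and let $y_j$ minimize $|u_t|$ over $D_j$. Then (4.6) follows from (4.5). If $x\in D_j$ and $|x-y_j|_\infty\ge\rho$, minimality and (4.8) give

$$|u_t(x)|\ge\tfrac12|u_t(x)-u_t(y_j)|\ge\tfrac14k_1|x-y_j|_\infty\ge\tfrac18k_1\omega(x).$$

Remove the relative interiors of $D_1,\dots,D_J$ from $D_\chi$. On the remaining compact set, the continuous function $u_3^0+|u_t^0|$ is positive. Choose $k\le k_1/8$ so that it is at least $4k$ there. By Corollary 3.4, we may assume $|u-u^0|\le k$ on $D_\chi$. Then $u_3>0$ on $D_\chi\setminus D_0$. At points of $D_0$ outside $D_1,\dots,D_J$ we have $|u_t|\ge2k\ge k\omega$, since $\omega\le2$. ∎

Extend $\chi$ to $\bar\Omega$ as $\chi(x')\max\{1-4x_3,0\}$, and define

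$$\zeta=I_h\left(\frac{\chi\,u_t}{\max\{|u_t|,k\omega\}}\right).$$

By (4.7), $\zeta=\chi\xi$ at all nodes of $D_0$ outside the exceptional set

$$\mathcal E=\{x\in\mathcal N_h\mid|x-y_j|_\infty<\rho\text{ for some }j\}.$$

We show that $\zeta$ is a multiplier, uniformly in $h$. Its behavior near $y_j$ is controlled by the three-dimensional Hardy inequality

$$\int_\Omega\frac{|v|^2}{|x-y|^2}\le C\|v\|_V^2\quad\forall v\in V,\ y\in\bar\Omega.\tag{4.9}$$

**PROPOSITION 4.4.** *For all $v\in V_h$ one has $\|\nabla I_h(\zeta\cdot v_t)\|_\Omega\le C\|v\|_V$.*

*Proof.* For small $\kappa$, the cells on which $\zeta$ is not identically zero lie in a fixed compact set $\Omega'\subset\Omega\cup D$. Since $\omega\ge h$, the values of $\omega$ on a cell $T$ differ by at most a factor of 2. The map $(a,s)\mapsto a/\max\{|a|,s\}$ has Lipschitz constant $C/s_0$ on $\{s\ge s_0\}$. Therefore

$$\|\nabla\zeta\|_{\infty,T}\le C\,\frac{1+\|\nabla u\|_{\infty,T}}{\max_T\omega}.$$

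Using $|\zeta|\le1$, (3.2), and (3.3), we obtain

$$\|\nabla I_h(\zeta\cdot v_t)\|_\Omega^2\le C\|v\|_V^2+C\int_{\Omega'}\frac{(1+|\nabla u|^2)|v|^2}{\omega^2}.$$

Applying (3.8) on a fixed finite cover of $\Omega'$ gives $\int_{\Omega'}|\nabla u|^2|v|^2\le C\|v\|_V^2$. This settles the case $J=0$. In view of (4.9), it remains to show for each $y=y_j$ that

$$\int_{Q_{R/2}(y)}\frac{|\nabla u|^2|v|^2}{(\rho+|x-y|_\infty)^2}\le C\|v\|_V^2.\tag{4.10}$$

Consider the radii $r=R/2,R/4,\dots$, ending with the one in $[\rho,2\rho)$. For each radius except the last, apply (3.8) to $\varphi=\eta|v|$. Here $\eta$ equals 1 outside $Q_{r/2}$, vanishes on $Q_{r/4}$, and satisfies $0\le\eta\le1$ and $|\nabla\eta|\le C/r$. By (4.6),

$$r^{-2}\int_{Q_r\setminus Q_{r/2}}|\nabla u|^2|v|^2\le C\int_{Q_r\setminus Q_{r/4}}\Big(|\nabla v|^2+\frac{|v|^2}{|x-y|^2}\Big).$$

For the last radius take $\varphi=|v|$. This gives the same inequality with both integrals over $Q_r$. The domains on the right have bounded overlap, so summation and (4.9) prove (4.10). ∎

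We can now compare two solutions. The treatment of the friction term outside $\mathcal E$ is a discrete version of Renard's argument [16].

**PROPOSITION 4.5.** *Let $\kappa$ be small. Let $(u,\lambda)$ and $(u',\lambda')$ be $\kappa$-solutions with the same $h$ and $\mathcal F$, and with data $d$ and $d'$. Then*

$$\|u-u'\|_V+\|\lambda-\lambda'\|_*\le C\operatorname{dist}(d,d')+C\mathcal F\rho^{3/2}.\tag{4.11}$$

*If $J=0$ or $\rho=h$, the last term can be omitted.*

*Proof.* Put $w=u-u'$, $\mu=\lambda-\lambda'$, and $\Delta=\operatorname{dist}(d,d')$. By (2.1) and Proposition 3.1,

$$\Big|\int_\Omega A\nabla w:\nabla v-\langle p-p',v\rangle\Big|\le C\Delta\|v\|_V\quad\forall v\in V_h.$$

The choice $v=\varphi e_3$ gives

$$\|\mu\|_*\le C(\|w\|_V+\Delta).\tag{4.12}$$

Now take $v=w$. By (2.2), $\mu w_3\le0$ and $(\xi-\xi')\cdot w_t\ge0$ on $\mathcal N_h$. Since $\lambda\xi-\lambda'\xi'=\mu\xi+\lambda'(\xi-\xi')$, it follows that

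$$\gamma\|w\|_V^2\le C\Delta\|w\|_V-\mathcal F\langle\mu,\chi\xi\cdot w_t\rangle.$$

Let $\zeta$ and $\mathcal E$ be constructed from $u$. Both pressures vanish at the nodes of $D_\chi\setminus D_0$, by Proposition 4.3. Hence $\mu\chi\xi=\mu\zeta$ on $\mathcal N_h\setminus\mathcal E$. Proposition 4.4 yields

$$\gamma\|w\|_V^2\le C(\Delta+\mathcal F\|\mu\|_*)\|w\|_V+2\mathcal F\,\Sigma,\qquad\Sigma:=h^2\sum_{\mathcal E}|\mu||w|.\tag{4.13}$$

If $J=0$, then $\Sigma=0$.

If $\rho=h$, then $\mathcal E$ has at most $4J$ nodes. Testing with a nodal basis function gives $h^2|\mu(x)|\le Ch^{1/2}\|\mu\|_*$. The inverse and Sobolev inequalities give

$$|w(x)|\le Ch^{-1/2}\|w\|_{L^6(\Omega)}\le Ch^{-1/2}\|w\|_V.$$

Thus $\Sigma\le C\|\mu\|_*\|w\|_V$.

In the remaining case, choose cutoffs $0\le\eta_j\le1$ that equal 1 on $\bar Q_\rho(y_j)$, vanish in $\Omega\setminus Q_{2\rho}(y_j)$, and satisfy $|\nabla\eta_j|\le C/\rho$. The functions $\varphi_j=I_h(\eta_j|w|)$ are nonnegative and belong to $W_h(Q_{3\rho}(y_j))$. By (3.2) and (4.9), $\|\nabla\varphi_j\|_\Omega\le C\|w\|_V$. Since $|\mu|\le\lambda+\lambda'=2\lambda-\mu$, estimates (3.4) and (4.6) give

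$$\Sigma\le\sum_j\langle2\lambda-\mu,\varphi_j\rangle\le C(\rho^{3/2}+\|\mu\|_*)\|w\|_V.$$

In each case, insert the bound on $\Sigma$ and (4.12) into (4.13). For small $\kappa$, the resulting term $C\mathcal F\|w\|_V^2$ can be absorbed on the left. This bounds $w$, and (4.12) then bounds $\mu$. ∎

We arrive at the main result.

**THEOREM 4.6.** *Consider the discretization of section 2 under assumptions (A1)–(A3). Let $\mathcal K\subset\mathcal U$ be a compact set of nondegenerate shapes. Then there are a neighborhood $\mathcal U_0$ of $\mathcal K$ relative to $\mathcal U$ and constants $h_0,\mathcal F_0,c,C>0$ such that the following statements hold for all $h\le h_0$ and $0\le\mathcal F\le\mathcal F_0$.*

(i) *If $\mathcal F\le c/|\log h|$, then $S_h(\alpha)$ is a singleton for every $\alpha\in\mathcal U_0$, and the GE (1.1) is strongly regular at this solution. The solutions for $\alpha,\alpha'\in\mathcal U_0$ satisfy*

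$$\|u-u'\|_V+\|\lambda-\lambda'\|_*\le C|\alpha-\alpha'|.\tag{4.14}$$

(ii) *If all shapes in $\mathcal K$ are sliding, the conclusions of* (i) *hold without the restriction $\mathcal F\le c/|\log h|$.*

(iii) *In all cases, for $\alpha,\alpha'\in\mathcal U_0$, $(u,\lambda)\in S_h(\alpha)$, and $(u',\lambda')\in S_h(\alpha')$,*

$$\|u-u'\|_V+\|\lambda-\lambda'\|_*\le C|\alpha-\alpha'|+Ce^{-c/\mathcal F}.$$

*Proof.* First let $\mathcal K=\{\bar\alpha\}$, and take $\kappa$ and $c$ from Propositions 4.3 and 4.5. Put $\mathcal F_0=\kappa$. By (2.3), there are a relative ball $\mathcal U_0$ about $\bar\alpha$ and $h_0\le\kappa/2$ such that $\operatorname{dist}(d_{\alpha,h},\bar d)\le\kappa/2$ for $\alpha\in\mathcal U_0$ and $h\le h_0$. Every element of the nonempty set $S_h(\alpha)$ is then a $\kappa$-solution.

By (4.4), $\rho=h$ if $\mathcal F\le c/|\log h|$, and $\rho=e^{-c/\mathcal F}$ otherwise. Proposition 4.5 and (2.3) therefore give (iii), as well as (4.14) in cases (i) and (ii). Taking $\alpha=\alpha'$ in (4.14) proves uniqueness.

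To prove strong regularity in these two cases, fix $h$ and $\alpha$. A canonical perturbation $\boldsymbol z$ of (1.1) adds forces at the contact nodes and changes their initial gaps. Represent the additional load as $v\mapsto\int_\Omega\nabla g_{\boldsymbol z}:\nabla v$ with $g_{\boldsymbol z}\in V_h$. Let $\psi_{\boldsymbol z}\in V_h$ be the vertical field that equals the gap increments on $\mathcal N_h$ and vanishes at all other nodes. After $\psi_{\boldsymbol z}$ is added to the unknown, the perturbed problem is (2.1), (2.2) with $G$ replaced by

$$G_{\boldsymbol z}=G-A\nabla\psi_{\boldsymbol z}-\nabla g_{\boldsymbol z}.$$

The difference $G_{\boldsymbol z}-G$ is linear in $\boldsymbol z$, so its supremum norm is at most $h$ for $\boldsymbol z$ near $0$. For such $\boldsymbol z$ the data satisfy (3.1) and lie within $\kappa$ of $\bar d$. The perturbed problem has a solution, and by Proposition 4.5 this solution is unique and Lipschitz in $\boldsymbol z$. This is strong regularity.

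For general $\mathcal K$, choose finitely many of the above balls so that the concentric open balls of half the radius cover $\mathcal K$. Let $\mathcal U_0$ be the union of the smaller balls. Take the smallest $h_0,\mathcal F_0,c$ and the largest $C$. Two points of $\mathcal U_0$ either lie in a common larger ball or are separated by at least a fixed positive distance. In the latter case the estimates follow from Proposition 3.1 after increasing $C$. ∎

The field $\psi$ is Lipschitz in $\alpha$ with values in $V$, uniformly in $h$. Hence the same estimates hold for the displacement $u-\psi$.

*Remark 4.7.* The compact support of $\chi$ serves only to keep the local estimates away from the lateral faces. For a laterally periodic layer with periodic data there are no such faces, and the same proof applies with the constant coefficient $\chi\equiv1$. We do not treat friction up to the edges of a block. We also do not know whether the logarithm in (i) can be removed when rest points are present.

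## 5. Nondegeneracy and the shape optimization problem.

The slip maps a surface into $\mathbb R^2$. One therefore expects its zeros to be simple and to avoid the free boundary. The next statement makes this precise when the free boundary has zero area.

**PROPOSITION 5.1.** *Let $\alpha\in\mathcal U$, and assume that $\partial Z\cap D_\chi$ has zero area. Then there are smooth body forces $f^0,f^1,f^2$ such that, for every $s>0$ and almost every $b\in\mathbb R^2$, the shape $\alpha$ is nondegenerate after $sf^0+b_1f^1+b_2f^2$ is added to the load.*

*Proof.* Use the data $d_{\alpha,0}$. Choose a relatively open set $D'\supset D_\chi$ with compact closure in $D$. Choose $\eta\in C_c^\infty(D)$ with $\eta=1$ on $D'$, and a smooth $\varphi\ge0$ that is positive exactly on $Z^\circ\cap D'$.

By ellipticity, the matrix $(A_{i3k3})_{i,k}$ is invertible. Thus, for a prescribed trace on $D$, we can obtain any traction by choosing the normal derivative. Consequently, there are smooth fields $v^0,v^1,v^2$ with compact support in $\Omega\cup D$ such that, on $D$,

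$$v^0=0,\quad-(A\nabla v^0)e_3=\varphi e_3;\qquad v^i=\eta e_i,\quad(A\nabla v^i)e_3=0\quad(i=1,2).$$

Let $f^i$ be a smooth body force whose pulled-back density is $-\operatorname{div}(A\nabla v^i)$. Since $v^i_3=0$ and $\varphi u_3^0=0$ on $D$, Green's formula shows that

$$u^0+sv^0+b_1v^1+b_2v^2$$

solves (2.4) for the perturbed load. Its contact set is still $Z$. On $D'$ its slip is $u_t^0+b$, and on $Z^\circ\cap D'$ its pressure is $\lambda^0+s\varphi>0$.

The shape is therefore nondegenerate unless $-b$ belongs to $u_t^0(\partial Z\cap D_\chi)$ or is a critical value of $u_t^0|_{Z^\circ}$. The critical values form a null set, by Sard's theorem for $C^1$ maps of the plane. The trace of $u_t^0$ lies in $H^{3/2}_{\rm loc}(D)\subset W^{1,4}_{\rm loc}(D)$. Continuous $W^{1,r}$ maps of the plane with $r>2$ send null sets to null sets [12]. Hence $u_t^0(\partial Z\cap D_\chi)$ is null as well. ∎

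The perturbation can be arbitrarily small in any $C^m$ norm. For $|b|>\max_{D_\chi}|u_t^0|$, the same construction makes $\alpha$ sliding, without any assumption on $\partial Z$. Nondegenerate shapes with rest points also occur. If $\vartheta_\alpha>0$, the lifting used in the proof realizes, for a suitable smooth body force, a contact disc with positive pressure in its interior and slip $x'-x_0'$ about its center $x_0$.

Finally, consider the minimization of $\Theta_h(\alpha)=\mathcal J_h(\alpha,S_h(\alpha))$ for a cost function $\mathcal J_h$.

**COROLLARY 5.2.** *Let the hypotheses of Theorem 4.6*(i) *or* (ii) *hold. Suppose that the functions $\mathcal J_h$ are Lipschitz on bounded sets for the norm $|\alpha|+\|u\|_V+\|\lambda\|_*$, uniformly in $h$. Then $\Theta_h$ is single-valued and Lipschitz on $\mathcal U_0$, with a constant independent of $h$ and $\mathcal F$. In particular, its Clarke subgradients at interior points of $\mathcal U_0$ are uniformly bounded.*

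*Proof.* Combine Proposition 3.1 with (4.14). ∎

The proof of the adjoint coderivative estimate [3, Theorem 4.1] uses the smallness of $\mathcal F$ only through unique solvability and strong regularity. That estimate therefore also holds at interior points of $\mathcal U_0$, in the ranges of $\mathcal F$ given by Theorem 4.6(i) and (ii).
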